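# A sharp probability threshold for polynomial complexity of second-order trust-region methods with fully linear models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gratton, Royer, Vicente, and Zhang proved an $\mathcal O(\epsilon^{-3})$ iteration bound for a second-order trust-region method whose models are fully quadratic with probability $p>p_0$, where $p_0$ depends on the radius update factors $\gamma_1<1<\gamma_2$. We determine how far $p$ can be lowered when, in addition, every model is fully linear. Second-order convergence of liminf type then holds almost surely for every $p>0$. A worst case bound polynomial in $1/\epsilon$ and independent of the dimension holds if and only if
$$p>p_2=\frac{1-\gamma_1^2}{\gamma_2^2-\gamma_1^2}.$$
For $p_2<p<p_0$, the best exponent exceeds $3$ by a quantity of exact order $(p_0-p)/(p-p_2)$. For $p<p_2$, the method can take $\exp(c\epsilon^{-1/2})$ iterations in dimension $\mathcal O(\epsilon^{-1/2})$. The lower bounds use unfavorable models and inexact steps, both allowed by the assumptions of the method.

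## 1 Introduction

Derivative-free trust-region methods minimize a function $f:\mathbb R^n\to\mathbb R$ through quadratic models $m(s)\approx f(x+s)$. Two levels of model accuracy are standard [6].

**Definition 1.1** *Fix positive constants $\kappa_{fl}$ and $\kappa_{fq}$. A model $m$ is* fully linear *on $B(x,\delta)$ if, for $\|s\|\le\delta$,*
$$\|\nabla^i m(s)-\nabla^i f(x+s)\|\le\kappa_{fl}\delta^{2-i},\qquad i=0,1.$$
*It is* fully quadratic *there if the left-hand side is at most $\kappa_{fq}\delta^{3-i}$ for $i=0,1,2$.*

Fully quadratic models are used to reduce the second-order criticality measure
$$\sigma(x)=\max\{\|\nabla f(x)\|,-\lambda_{\min}(\nabla^2f(x))\}.$$
They are expensive to guarantee, but cheaper random constructions deliver them with some probability $p$ [1]. The resulting methods were shown to converge in [2]. Gratton, Royer, Vicente, and Zhang [8] proved that $\mathcal O(\epsilon^{-3})$ iterations suffice to reach $\sigma\le\epsilon$, with high probability and in expectation, provided
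$$p>p_0=\frac{\ln\gamma_1}{\ln(\gamma_1/\gamma_2)}.$$
One can enforce this inequality by tuning $\gamma_1,\gamma_2$ if a lower bound on $p$ is known. For the models of [1], however, $p$ depends on the sparsity of an unknown Hessian. We therefore ask what happens when the inequality fails.

If nothing is assumed about the accuracy of the remaining models, the method can stall forever (Remark 3.1). Yet, as noted in [8], practical methods that economize on Hessian information still sample enough points for full linearity. This paper studies that situation: every model is fully linear, and each is fully quadratic with conditional probability at least $p$. Set
$$p_t=\frac{1-\gamma_1^t}{\gamma_2^t-\gamma_1^t},\qquad t>0.$$
This quantity decreases in $t$ and tends to $p_0$ as $t\downarrow0$. For the second-order algorithm of [8], we obtain the following picture.

| Probability | Worst case median number of iterations, over all dimensions |
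|---|---|
| $p\ge p_0$ | $\epsilon^{-3+o(1)}$ (the upper bound for $p>p_0$ is from [8]) |
| $p_2<p<p_0$ | polynomial, with best exponent $3+\Theta\big((p_0-p)/(p-p_2)\big)$ |
| $p=p_2$ | superpolynomial |
| $0<p<p_2$ | at least $\exp(c\epsilon^{-1/2})$ |

In all four cases, $\liminf_k\sigma(x_k)=0$ almost surely. When the radius is halved or doubled, $p_0=1/2$ and $p_2=1/5$.

To our knowledge, neither the threshold $p_2$ nor convergence below $p_0$ has been established before for this method. The second-order analyses in [2, 3, 4, 8], like the direct-search analysis in [7], require accurate iterations to be frequent enough that the logarithm of a small radius has nonnegative drift. The closest negative result is due to Huang and Zhang [9]. They show that the corresponding condition is essential for probabilistic direct search, and they ask for a similar theory for trust regions. Sharpness of the exponent $3$ with exact derivatives is due to Cartis, Gould, and Toint [5].

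Our upper bounds allow negative drift. They rest on a lower barrier for the radius, created by the decrease that the objective has already undergone. Comparing decrease with distance traveled is familiar from the analysis of saddle points [10], and the trapezoidal inequality that we use for this purpose also appears in [11]. The exponent $t$ for which $p=p_t$ is the classical Cramér exponent of a random walk. The mixed term in the potential of Section 3.3 borrows a device from hypocoercivity [12].

Section 2 proves the upper bounds and convergence. Section 3 constructs the slow examples and derives the table. Section 4 discusses what remains open.

## 2 Complexity and convergence below the usual threshold

### 2.1 Algorithm and assumptions

At iteration $k$, the model is $m_k(s)=f(x_k)+g_k^\top s+\frac12s^\top H_ks$. The step satisfies $\|s_k\|\le\delta_k$ and
$$m_k(0)-m_k(s_k)\ge\frac{\kappa_{fod}}2\max\left\{\|g_k\|\min\left\{\frac{\|g_k\|}{\|H_k\|},\delta_k\right\},-\lambda_{\min}(H_k)\delta_k^2\right\},\tag{2.1}$$
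where $\kappa_{fod}\in(0,1]$. Let $\rho_k$ be the ratio of actual to predicted decrease, with $\rho_k=0$ if the latter vanishes. Write
$$\sigma_k^m=\max\{\|g_k\|,-\lambda_{\min}(H_k)\},\qquad G_k=\|\nabla f(x_k)\|.$$

**Algorithm 2.1** ([8, Algorithm 3.1]). Fix $\eta_1\in(0,1)$, $\eta_2>0$, $0<\gamma_1<1<\gamma_2$, $0<\delta_0<\delta_{\max}$, and $x_0$. For $k=0,1,\dots$:

1. Build $m_k$ and compute a step satisfying (2.1).
2. Set $x_{k+1}=x_k+s_k$ if $\rho_k\ge\eta_1$, and $x_{k+1}=x_k$ otherwise.
3. If $\rho_k\ge\eta_1$ and $\sigma_k^m\ge\eta_2\delta_k$, set $\delta_{k+1}=\min\{\gamma_2\delta_k,\delta_{\max}\}$ (an *expansion*). Otherwise set $\delta_{k+1}=\gamma_1\delta_k$ (a *contraction*).

Let $\mathcal F_k$ denote the history before iteration $k$. We call the iteration *good* if $m_k$ is fully quadratic on $B(x_k,\delta_k)$.

**Assumption 2.1** *The function $f$ is $\mathcal C^2$, its Hessian is $M$-Lipschitz, and $f(x_0)-\inf f\le D_f$, where $M,D_f>0$.*

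**Assumption 2.2** *For every $k$, $\|H_k\|\le\kappa_{bhm}$ and $\mathbb P(k\text{ is good}\mid\mathcal F_k)\ge p$.*

**Assumption 2.3** *Every $m_k$ is fully linear on $B(x_k,\delta_k)$.*

Only Assumption 2.3 goes beyond [8]. If $\nabla^2f$ is bounded, it can be enforced with $2n$ evaluations by replacing $g_k$ with central differences of step $n^{-1/4}\delta_k$. The gradient error at $x_k$ is then at most $M\delta_k^2/6$. Every model becomes fully linear and good models remain good, with new constants independent of $n$.

An *instance* consists of a dimension, a function, a starting point, and a process of models and steps satisfying these assumptions. The constants in the algorithm and the assumptions are fixed throughout. Unless stated otherwise, $c,C>0$ depend only on those constants and on the exponent $t$ in use. For $\epsilon\in(0,1)$, put
$$K_\epsilon=\inf\{k:\sigma(x_k)\le\epsilon\}.$$

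**Lemma 2.1** *There are constants $\kappa,\beta>0$ for which the following hold.*

*(a) At every contraction, $G_k\le\delta_k/\kappa$.*

*(b) A good iteration with $k<K_\epsilon$ and $\delta_k\le\kappa\epsilon$ is an expansion and decreases $f$ by at least $c\epsilon\delta_k^2$.*

*(c) $\sum_k\delta_k^3\le\beta$.*

**Proof.** By [8, Lemma 2.1], a fully linear model with $\delta_k<\kappa G_k$ gives $\rho_k\ge\eta_1$ and $\|g_k\|\ge\eta_2\delta_k$. This proves (a).

By [8, Lemmas 3.1 and 3.2], a good model has $|\sigma_k^m-\sigma(x_k)|\le C\delta_k$ and gives an expansion when $\delta_k/\sigma(x_k)$ is sufficiently small. After decreasing $\kappa$, we have $\sigma_k^m\ge\epsilon/2$ in (b), and (2.1) yields the decrease. Part (c) is [8, Lemma 3.3]. □

For $s<k$, write $d_k=\sum_{i=s}^{k-1}\delta_i$, so that $\|x_k-x_s\|\le d_k$. If both $s$ and $k$ are contractions, the trapezoidal rule on the segment $[x_s,x_k]$ and Lemma 2.1(a) give
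$$f(x_s)-f(x_k)\le\frac{\delta_s+\delta_k}{2\kappa}\,d_k+\frac M{12}d_k^3.\tag{2.2}$$
A substantial decrease over a short distance therefore prevents the radius from contracting again at a very small value.

### 2.2 Behavior of the trust-region radius

Fix $t\in(0,2)$ with $p>p_t$. Equivalently, $\chi=p\gamma_2^t+(1-p)\gamma_1^t-1$ is positive. Define
$$u=\max\{t,1\},\qquad B=(\lambda/\epsilon)^{1/(2-u)},\qquad r=\frac{\epsilon}{\lambda^2B^{3(u-1)}}.$$
The constant $\lambda\ge2$ will be chosen large, and in particular so that $r\le\min\{\delta_0,\kappa\epsilon,\delta_{\max}/\gamma_2\}$. In this subsection, $c$ and $C$ do not depend on $\lambda$.

Also fix $\nu\in(0,1]$, depending only on $\gamma_1,\gamma_2$, such that $\gamma_2^\nu(1-p_2/2)<1$. Set
$$\omega=\frac{\nu}{\nu+t}.$$

An index $k$ is *low* if $k<K_\epsilon$ and $\delta_k<r$. At a low index,
$$\mathbb E(\delta_{k+1}^t\mid\mathcal F_k)\ge(1+\chi)\delta_k^t.\tag{2.3}$$
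If $k_1\le k_2$ are stopping times and all indices in $[k_1,k_2)$ are low, optional stopping gives
$$\chi\,\mathbb E\Big(\sum_{k_1\le k<k_2}\delta_k^t\,\Big|\,\mathcal F_{k_1}\Big)\le\mathbb E(\delta_{k_2}^t\mid\mathcal F_{k_1})-\delta_{k_1}^t.\tag{2.4}$$
In each use below, the radius is bounded away from zero on the interval. Applying (2.4) to truncated times then shows that $k_2$ is almost surely finite.

An *excursion* is a maximal interval of low indices. We divide it into *attempts*. Each attempt has an *anchor* $s$, which is a contraction, and starts at $s+1$. The first anchor is the index preceding the excursion. An attempt ends when the excursion ends, or when the attempt *fails* at a contraction. That contraction becomes the next anchor.

Write $a=\delta_s$, and measure $d_k$ from $s$. An attempt proceeds as follows.

- **Climb.** This part lasts while $\delta_k<Ba$. A contraction with $\delta_k<a$ is a failure. Let $\tau$ be the first index after the climb.
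- **Transition.** Suppose the attempt continues at $\tau$. If $d_\tau\le C_*B^ua$ and iteration $\tau$ is good, a flight starts at $\tau+1$. Otherwise the first contraction from $\tau$ onward is a failure.
- **Flight.** Put
$$R_k^2=\sum_{\tau\le i<k,\ i\text{ good}}\delta_i^2,\qquad b_k=\frac{c_*\epsilon R_k^2}{d_k}.$$
A contraction with $\delta_k<\max\{a,b_k\}$ is a failure.

The constant $C_*$ is fixed in the next proof. By Lemma 2.1(b) and (2.2), we can choose $c_*\in(0,1]$ so that every contraction in a flight satisfies
$$4b_k\le a+\delta_k+d_k^2.$$
At a failure, $\delta_k<a+b_k$. Hence
$$\text{a flight can fail at }k\text{ only if }b_k\le\max\{a,d_k^2\}.\tag{2.5}$$

Throughout an attempt, $\delta_k\ge\gamma_1a$. During a flight we also have
$$\delta_k\ge\gamma_1b_k.\tag{2.6}$$
Indeed, $b_{\tau+1}\le\delta_\tau\le\delta_{\tau+1}$. Afterwards, $b_{k+1}\le\max\{b_k,\delta_k\}$, so both expansions and nonfailing contractions preserve (2.6).

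**Lemma 2.2** *Conditionally on the history at the start of an attempt, the expected length of its climb is at most $CB^t$. With probability at least $cB^{-t}$, either the excursion ends with the climb or a flight starts.*

**Proof.** Let $\pi$ be the probability that the climb does not fail. On failure, $\delta_\tau<\gamma_1a=\delta_{s+1}$. In every case, $\delta_\tau\le\gamma_2Ba$. Thus (2.4) gives
$$\chi\,\mathbb E\sum_{s<k<\tau}\delta_k^t\le\pi(\gamma_2Ba)^t.$$
The sum is nonempty, and each term is at least $(\gamma_1a)^t$. This proves the length bound and shows that $\pi\ge cB^{-t}$.

By Markov's inequality, with probability at least $\pi/2$ the climb does not fail and the sum is at most $2(\gamma_2Ba)^t/\chi$. During the climb,
$$\delta_k\le\begin{cases}(Ba)^{1-t}\delta_k^t,&t\le1,\\(\gamma_1a)^{1-t}\delta_k^t,&t>1.\end{cases}$$
On this event, therefore, $d_\tau\le C_*B^ua$ for a suitable $C_*$. If the excursion continues, iteration $\tau$ is good with conditional probability at least $p$. □

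For $j\ge0$, let $L_j=2^jBa$. *Stage $j$* of a flight consists of its indices with $L_j\le R_k<2L_j$. Let $T_j$ be the number of these indices, possibly zero.

**Lemma 2.3** *If $\lambda$ is sufficiently large, then, conditionally on the history at its start, a flight fails with probability at most $1/2$. Moreover, $\mathbb E\,T_j^\omega\le CB^t$ for every $j$.*

**Proof.** *Step 1: one stage.* Let $N_j$ count the indices of stage $j$ with $\delta_k>L_j$. With sums restricted to that stage, define
$$X_j=\sum_{\delta_k\le L_j}(\delta_k/L_j)^t,\qquad Y_j=\sum_{\delta_k>L_j}\delta_k/L_j.$$
Three good iterations with $\delta_k>L_j$ end the stage. Since $p>p_2$, comparison with Bernoulli trials gives
$$\mathbb P(N_j>m)\le C(1-p_2/2)^m.$$
The first index of a stage follows a good iteration, so its radius is at most $2\gamma_2L_j$. Consequently, the $i$th radius exceeding $L_j$ is at most $2\gamma_2^iL_j$. It follows that $Y_j\le C\gamma_2^{N_j}$, and therefore $\mathbb E\,Y_j^\nu\le C$.

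Next consider $\psi_k=\min\{\delta_k/L_j,\gamma_2\}^t$. By (2.3), its conditional increment is at least $\chi(\delta_k/L_j)^t$ when $\delta_k\le L_j$. Otherwise it is at least $-\gamma_2^t$. Summing over the stage gives
$$\chi\,\mathbb EX_j\le\gamma_2^t(1+\mathbb EN_j)\le C.$$
The same bound applies to the part of $X_j$ remaining after any stopping time in the stage. Since the summands are at most one, repeated use of Markov's inequality gives $\mathbb P(X_j>Cm)\le2^{-m}$. Every moment of $X_j$ is thus bounded uniformly in $j$.

Set
$$V_j=1+\sum_{l\le j}2^{l-j}Y_l+\Big(\sum_{l\le j}2^{(l-j)(2-u)}X_l\Big)^{1/(2-u)}.$$
Subadditivity of $z^\nu$ and Minkowski's inequality yield
$$\mathbb E\,V_j^\nu\le C.\tag{2.7}$$

*Step 2: distance traveled.* Let $k$ belong to stage $j$. For an index $i<k$ in stage $l$, (2.6) gives $\delta_i\ge c\epsilon L_l^2/d_k$. If also $\delta_i\le L_l$, then
$$\delta_i=\delta_i^u\delta_i^{1-u}\le C(d_k/\epsilon)^{u-1}L_l^{2-u}(\delta_i/L_l)^t.$$
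Since $d_{\tau+1}\le CB^ua$, summation gives
$$d_k\le CB^ua+\sum_{l\le j}L_lY_l+C(d_k/\epsilon)^{u-1}\sum_{l\le j}L_l^{2-u}X_l.$$
The exponent of $d_k$ on the right is less than one because $t<2$. This is the origin of the threshold $p_2$. Distinguishing whether the last term is at least $d_k/2$, we obtain
$$d_k\le CB^{u-1}L_jV_j.$$
The definitions of $B$ and $r$ now give
$$b_k\ge\frac{c\lambda L_j}{BV_j}=\frac{c\lambda2^ja}{V_j},\qquad\frac{b_k}{d_k^2}\ge\frac{c\lambda^2r}{L_jV_j^3}.\tag{2.8}$$

*Step 3: failure and duration.* At low indices, $\delta_k^2\le r^{2-t}\delta_k^t$. By (2.4), the final value of $R_k^2$ has expectation at most $Cr^2$. The flight therefore reaches a stage with $L_j>\lambda r$ with probability at most $C\lambda^{-2}$.

By (2.5) and (2.8), failure in stage $j$ requires $V_j\ge c\lambda2^j$ or $V_j^3\ge c\lambda^2r/L_j$. In view of (2.7), the total failure probability is at most
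$$C\lambda^{-2}+C\sum_{j\ge0}(\lambda2^j)^{-\nu}+C\sum_{j:\,L_j\le\lambda r}\Big(\frac{L_j}{\lambda^2r}\Big)^{\nu/3}\le C\lambda^{-\nu/3}.$$
This is at most $1/2$ for large $\lambda$.

Finally, (2.6) and (2.8) imply $T_j\le C(BV_j)^t(X_j+N_j)$. Since $t\omega/(1-\omega)=\nu$, Hölder's inequality gives
$$\mathbb E\,T_j^\omega\le CB^{t\omega}(\mathbb EV_j^\nu)^{1-\omega}(\mathbb EX_j+\mathbb EN_j)^\omega\le CB^t.\qquad\square$$

### 2.3 Worst case complexity

We now fix $\lambda$ as in Lemma 2.3.

**Theorem 2.1** *Let Assumptions 2.1–2.3 hold with $p>p_t$ for some $t\in(0,2)$. Then, uniformly in the dimension,*
$$\mathbb E\,K_\epsilon^{\nu/(\nu+t)}\le C\epsilon^{-3-15t/(2-t)}.$$
*In particular, for every $\xi\in(0,1)$, with probability at least $1-\xi$,*
$$K_\epsilon\le\big(C\xi^{-1}\epsilon^{-3-15t/(2-t)}\big)^{1+t/\nu}.$$

**Proof.** The $i$th anchor of an excursion has $a\ge\gamma_1^{i-1}r$. Lemma 2.1(b) gives $R_k^2\le C/\epsilon$, so a flight in this attempt involves only stages with
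$$j\le C(i+\log(1/\epsilon))\le C(i+B^t).$$
The same expression bounds the wait for a contraction when no flight starts, because the radius grows geometrically during that wait. By Lemmas 2.2 and 2.3 and subadditivity, the conditional $\omega$th moment of the attempt's length is at most $CB^t(i+B^t)$.

The same lemmas show that each attempt ends the excursion with conditional probability at least $cB^{-t}$. The conditional $\omega$th moment of the excursion's length is therefore at most
$$\sum_{i\ge1}(1-cB^{-t})^{i-1}CB^t(i+B^t)\le CB^{3t}.$$
By Lemma 2.1(c), at most $\beta/r^3$ indices below $K_\epsilon$ are not low, and every excursion is preceded by one of them. Hence
$$\mathbb EK_\epsilon^\omega\le Cr^{-3}B^{3t}\le C\epsilon^{-3-(9(u-1)+3t)/(2-u)}.$$
The first claim follows from $u-1\le t/2$ and $2-u\ge(2-t)/2$. The second follows from Markov's inequality. □

### 2.4 Global convergence for every positive probability

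For $p\le p_2$, we replace (2.2) with an inequality that uses a gap in the spectrum of the Hessian. Constants in this subsection may depend on $n$ and $\epsilon$, except for the numbered exponents $C_1,\dots,C_6$. These depend only on $p,\gamma_1,\gamma_2$ and are chosen sufficiently large in that order.

**Theorem 2.2** *If Assumptions 2.1–2.3 hold with $p>0$, then $\liminf_k\sigma(x_k)=0$ almost surely.*

**Proof.** Since the argument can be started at any iteration, it suffices to prove $K_\epsilon<\infty$ almost surely for each $\epsilon$. We may assume $p<1$. By independent thinning, there are independent Bernoulli variables $Z_k$ of mean $p$, each independent of the past, such that $Z_k=1$ implies that $k$ is good.

*Claim.* Suppose $k_0<K_\epsilon$ and $\delta_{k_0}=e^{-D}$, with $D$ sufficiently large. With conditional probability at least $1-C/D$, either $K_\epsilon<\infty$ or the radius later reaches $e^{-D/2}$.

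Let $H=\nabla^2f(x_{k_0})$. Among the $n+1$ values $\mu=D^{-C_6^i}$, $0\le i\le n$, choose one such that no eigenvalue of $H$ has modulus in $[\mu',\mu)$, where $\mu'=\mu^{C_6}$. Put $T=\lceil\mu^{-C_5}\rceil$ and $\ell=\lceil\mu^{-C_1}\rceil$.

A *streak of strength $z$* consists of $1+\lceil\log_{\gamma_2}(z/\gamma_1)\rceil$ consecutive indices with $Z_k=1$. For $z\ge2$, a prescribed streak has probability at least a fixed negative power of $z$. Thus, except with probability $C\mu$, all of the following hold.

1. Every block of $\ell$ indices in $[k_0,k_0+T]$ contains a streak of strength $2/\mu$.
2. A streak of strength $\mu^{-C_3}$ lies in $[k_0+1+D/\ln\gamma_2,\ k_0+\mu^{-C_4}]$. Let $\tau$ be the last index of the first such streak.
3. For each $i\ge1$, the run of zeros ending at $\tau+i$ has length at most $2\ln(i/\mu)/|\ln(1-p)|$.

Assume these events, and suppose that $k<K_\epsilon$ and $\delta_k<e^{-D/2}$ throughout $[k_0,k_0+T]$. We derive a contradiction.

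A contraction must occur between $k_0$ and the streak in item 2. Let $s$ be the last one, put $a=\delta_s$, and measure $d_k$ from $s$. Then $\delta_\tau\ge\mu^{-C_3}a$ and $d_{\tau+1}\le C\delta_\tau$. For $k=\tau+i\le k_0+T$, define
$$Q_k=\max\{\delta_l:\tau\le l<k,\ Z_l=1\}.$$
Item 3 gives
$$Q_k\le d_k\le(i/\mu)^{C_2}Q_k.\tag{2.9}$$

For large $D$, the Hessian is within $\mu'$ of $H$ on the ball $B(x_{k_0},Te^{-D/2})$. Writing $y=x_k-x_s$, we therefore have
$$\|Hy\|\le G_s+G_k+\mu'd_k,\qquad|y^\top Hy|\le\|Hy\|^2/\mu+\mu'd_k^2.$$
At a contraction $k$, Taylor's formula and Lemma 2.1 now yield
$$\epsilon Q_k^2\le C\big(ad_k+(a+\delta_k)^2/\mu+\mu'd_k^2\big).\tag{2.10}$$

We prove by induction that
$$\delta_k\ge\gamma_1\mu Q_k,\qquad Q_k\ge\mu^{-C_3}a\,2^{\lfloor(i-1)/\ell\rfloor}.\tag{2.11}$$
Both inequalities hold for $i=1$. As long as the first holds, item 1 doubles $Q_k$ in every block of length $\ell$, which proves the second. Expansions preserve the first.

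At a contraction, (2.9), the second inequality in (2.11), and the choices of $C_3$ and $C_6$ give
$$ad_k\le\mu Q_k^2,\qquad a\le\mu Q_k,\qquad\mu'd_k^2\le\mu Q_k^2.$$
If $\delta_k<\mu Q_k$, then (2.10) gives $\epsilon\le C\mu$, which is false for large $D$. So $\delta_k\ge\mu Q_k$. Since $Q_{k+1}=Q_k$ at a contraction, the induction is complete.

Finally, $a\ge e^{-D}\gamma_1^{\mu^{-C_4}}$. For large $C_5$, (2.11) forces $Q_k\ge e^{-D/2}$ before $k_0+T$. This contradiction proves the claim.

Apply the claim repeatedly until $D\le D_0$, where $D_0$ is a large constant. Each application at least halves $D$, so the total failure probability is at most $2C/D_0\le1/2$. Hence the event
$$E_m=\{K_\epsilon=\infty,\ \delta_k<e^{-D_0}\text{ for all }k\ge m\}$$
satisfies $\mathbb P(E_m\mid\mathcal F_k)\le1/2$ for all $k\ge m$. Lévy's zero-one law gives $\mathbb P(E_m)=0$. By Lemma 2.1(c), $\{K_\epsilon=\infty\}=\bigcup_mE_m$. □

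## 3 Lower bounds on the complexity

### 3.1 Functions and models

Put $h=\kappa_{bhm}$. Both examples have the form
$$f(w,y)=\tfrac h2w^2+\phi(y),\qquad w\in\mathbb R,$$
where the norm and the Lipschitz constant of $\nabla^2\phi$ are at most $C\epsilon$. We take $\epsilon$ sufficiently small throughout. The iterates under study have $w=0$.

We use two kinds of model, both with Hessian norm exactly $h$.

- The *exact model* is the second-order Taylor polynomial. It is fully linear and fully quadratic.
- A *flat model* is $f(x_k)+q^\top s+\frac h2s_w^2$, with $\|q\|\le\epsilon\delta_k$. It always causes a contraction, since $\sigma_k^m=\|q\|<\eta_2\delta_k$.

On the trust region, a flat model has Hessian error at most $C\epsilon$ and gradient error at most $G_k+C\epsilon\delta_k$. Its value error is at most $\delta_k$ times the latter. Hence, for a constant $A_0$, it is
$$\begin{aligned}&\text{fully linear if }\delta_k\ge A_0G_k,\\&\text{fully quadratic if }\delta_k\ge A_0\epsilon\text{ and }\delta_k^2\ge A_0G_k.\end{aligned}\tag{3.1}$$

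An *idle iteration* uses the flat model with $q=-\epsilon\delta_ke_w$ and the step $(\epsilon\delta_k/h)e_w$. This step satisfies (2.1), increases $f$, and is rejected.

Choose $S\ge2$ so large that
$$A_1:=\max\{A_0,\sqrt{A_0S},2\gamma_2/\eta_2\}\le S/4.$$
Both examples start with $G_0\le S\epsilon^2$ and perform idle iterations until $\delta_k\le A_1\epsilon$. By (3.1), these initial models are fully linear and fully quadratic.

The *main phase* then begins, with radius in $(\gamma_1A_1\epsilon,A_1\epsilon]$. During it, exact models have $\sigma_k^m=2\epsilon$. An expansion therefore requires $\delta_k\le2\epsilon/\eta_2$, and so
$$\delta_k\le A_1\epsilon.\tag{3.2}$$
After the main phase, we use exact models and any admissible steps.

### 3.2 Loss of the exponent three

**Theorem 3.1** *Suppose either that $t=0$, or that $0<t\le1$ and $p<p_t$. For every sufficiently small $\epsilon$, there is an instance in dimension three satisfying Assumptions 2.1–2.3 for which*
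$$\mathbb P(K_\epsilon\ge c\epsilon^{-3-t})\ge9/10.$$

**Proof.** Start at the origin, with
$$\phi(y)=-\tfrac{D_f}4\sin(\zeta y_1)+2\epsilon\cos y_2,\qquad\zeta=4S\epsilon^2/D_f.$$
Assumption 2.1 holds. The main phase lasts while $y_1\le1/\zeta$. We keep $y_2=0$, so that $\sigma=2\epsilon$ and $G_k\in[S\epsilon^2/2,S\epsilon^2]$.

If $\delta_k<A_0S\epsilon^2$, use the exact model. Otherwise use it with probability $p$, and perform an idle iteration with probability $1-p$. Assumptions 2.2 and 2.3 follow from (3.1).

With the exact model, increase $y_1$ by $\delta_k$. The predicted decrease is at least $G_k\delta_k/2$, which is at least $\epsilon\delta_k^2$ by (3.2). Thus (2.1) holds.

Each iteration increases $y_1$ by at most $A_1\epsilon$, which settles the case $t=0$. For $t>0$, the hypothesis $p<p_t$ gives
$$\mathbb E(\delta_{k+1}^t\mid\mathcal F_k)\le(1-c)\delta_k^t+C\epsilon^{2t}.$$
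Summing over the main phase, truncated after $N$ iterations, gives $\mathbb E\sum\delta_k^t\le C(\epsilon^t+N\epsilon^{2t})$. By (3.2),
$$\mathbb E\sum\delta_k\le C(\epsilon+N\epsilon^{1+t}).$$
The probability that this sum exceeds $1/\zeta$ is at most $C(\epsilon^3+N\epsilon^{3+t})$. Take $N=\lceil c\epsilon^{-3-t}\rceil$ with $c$ small. □

**Remark 3.1** Suppose Assumption 2.3 is dropped and $p<p_0$. Choose $t\in(0,1]$ with $p<p_t$, and make the random choice above at every radius. The term $C\epsilon^{2t}$ disappears, so $\mathbb P(K_\epsilon=\infty)\ge1-C\epsilon^3$. This is the trust-region counterpart of the phenomenon studied in [9].

### 3.3 Loss of polynomial complexity

The next function is quadratic on the region visited and has geometrically spaced negative eigenvalues. Good iterations push the iterate down directions of negative curvature. The other iterations move it almost along a level set, toward directions of weaker curvature, and so keep the gradient small.

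**Theorem 3.2** *Let $1<t\le2$ and $p<p_t$. There is $c>0$ such that, whenever $n\ge2$ and*
$$n^2\,2^{(2-t)n}\epsilon^{t-1}\le c,\tag{3.3}$$
*some instance in dimension $n+1$ satisfying Assumptions 2.1–2.3 has*
$$\mathbb P(K_\epsilon\ge4^n)\ge9/10.$$

**Proof.** *Step 1: the function.* Define
$$\mu_j=2\epsilon\,4^{1-j},\qquad F(y)=\tfrac12\sum_{j=1}^n\mu_jy_j^2,\qquad\phi=-\Psi\circ F.$$
Here $\Psi$ is a fixed smooth nondecreasing function, equal to the identity on $[0,D_f/2]$ and to a constant at most $D_f$ on $[D_f,\infty)$. Since $\|\nabla F\|^2\le4\epsilon F$, Assumption 2.1 and the bounds required in Section 3.1 hold. Start at $y=\epsilon e_1$, where $F=\epsilon^3$ and $G_0=2\epsilon^2$.

Let $A=A_2n$. The main phase ends after $4^n$ iterations, or earlier if $F>A_3\epsilon^3$. We will choose $A_2\ge A_0$, then $A_3$, and finally the constant in (3.3). The last choice makes $\epsilon$ and $A\epsilon$ as small as needed, and ensures
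$$A^2\,2^{(2-t)n}\epsilon^{t-1}\le1.\tag{3.4}$$

During the main phase, $\phi=-F$ on the trust regions, $\sigma=2\epsilon$, and $F$ is nondecreasing. Dropping the iteration index, write $v_j=\mu_jy_j$ and $v_0=v_{n+1}=0$. Then
$$G=\|v\|\ge\sqrt{2\mu_n\epsilon^3}=2^{2-n}\epsilon^2.\tag{3.5}$$

*Step 2: the models and steps.* If $\delta<AG$, call the iteration *forced* and use the exact model. Otherwise call it *free*. At a free iteration, use the exact model with probability $p$, and perform the transfer described below with probability $1-p$. All steps will preserve $w=0$ and $y\ge0$.

With the exact model, choose a step $s\ge0$, along $v$ or along $e_1$, that increases $F$ by exactly
$$\max\{\tfrac12G\min\{G/h,\delta\},\ \epsilon\delta^2\}.$$
Use $v$ when the first term is larger, and $e_1$ otherwise. Such a step exists because steps of length $\delta$ in these directions increase $F$ by at least $G\delta$ and $\epsilon\delta^2$, respectively. It satisfies (2.1) and has $\rho=1$. A step along $v$ has length at most $G/(2h)$. Every forced iteration is an expansion, since $AG\le2\epsilon/\eta_2$.

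For a *transfer*, set
$$J=\{1\le j<n:\ v_{j-1}\le2v_j,\ v_{j+1}\le2v_j\},\qquad s=\frac A2\sum_{j\in J}(v_je_{j+1}-v_{j+1}e_j).$$
We have $\|s\|\le AG\le\delta$ and $v^\top s=0$. Also $s_j\ge-Av_j\ge-2A\epsilon y_j$, so $y+s\ge0$.

Use the flat model with $q=-\mu_ns/2$, which is fully linear by (3.1). Its predicted decrease $\mu_n\|s\|^2/2$ satisfies (2.1). The actual decrease is $F(s)\ge\mu_n\|s\|^2/2$. Step 3 shows that $s\ne0$, so the transfer is accepted.

With either kind of step,
$$F(y+s)-F(y)\le G^2/(2h)+\epsilon\delta^2.\tag{3.6}$$

*Step 3: a potential increased by transfers.* We first check that $v_n\le G/2$ throughout the main phase. From $v_j^2\le2\mu_jF$, we get
$$v_{n-1},v_n\le8\sqrt{A_3}\,2^{-n}\epsilon^2.$$
One iteration increases $y_n$ by at most $Av_{n-1}/2+v_n/(2h)$. Within $4^n$ iterations, therefore,
$$v_n\le C\sqrt{A_3}\,(A\epsilon)\,2^{-n}\epsilon^2\le G/2,$$
where the last inequality uses (3.5).

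Consider the quadratic form
$$W(y)=\tfrac12\sum_{j=1}^nj\mu_jy_j^2+\tfrac14\sum_{j<n}\mu_{j+1}y_jy_{j+1}.$$
Its second term has modulus at most $F/4$. Thus $0\le W\le(n+1)F$ everywhere, and $W$ is convex. Steps with exact models do not decrease $W$.

For $j\in J$,
$$\begin{aligned}v_j\partial_{j+1}W-v_{j+1}\partial_jW&=v_jv_{j+1}+\tfrac14\big(v_jv_{j+2}+\tfrac14v_j^2-v_{j+1}^2-\tfrac14v_{j-1}v_{j+1}\big)\\&\ge v_j^2/16.\end{aligned}$$
If $j<n$ is not in $J$, then $v_j^2\le(v_{j-1}^2+v_{j+1}^2)/4$. Such indices contribute at most $G^2/2$ to $\|v\|^2$, and the index $n$ contributes at most $G^2/4$. Hence $\sum_{j\in J}v_j^2\ge G^2/4$. By convexity, every transfer satisfies
$$W(y+s)-W(y)\ge AG^2/128.$$

Let $F_{\rm end}$ be the value of $F$ at the end of the main phase, and put $\Gamma=\mathbb E\sum_{k\text{ free}}G_k^2$. Summing the increments of $W$ gives
$$\frac{(1-p)A}{128}\,\Gamma\le(n+1)\,\mathbb EF_{\rm end}.\tag{3.7}$$

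*Step 4: the growth of $F$.* In this step, sums range over the main phase, and $c,C$ do not depend on $A_2$ or $A_3$.

The first iteration is free. If $k$ is free and $k+1$ is forced, then
$$\gamma_1\delta_k<AG_{k+1}\le A(G_k+2\epsilon\delta_k).$$
For small $A\epsilon$, this implies $G_{k+1}\le2G_k$ and $\delta_{k+1}\ge\gamma_1AG_{k+1}/2$. Each forced iteration multiplies $\delta$ by $\gamma_2$, and multiplies $G$ by at most $1+2A\epsilon\le\sqrt{\gamma_2}$. Runs of forced iterations thus have bounded length, and
$$\mathbb E\sum G_k^2\le C\Gamma.$$

Because $p<p_t$, every iteration satisfies
$$\mathbb E(\delta_{k+1}^t\mid\mathcal F_k)\le(1-c)\delta_k^t+(\gamma_2AG_k)^t.$$
Summing and using (3.2), we obtain
$$\mathbb E\sum\epsilon\delta_k^2\le C\epsilon^3+C\,\mathbb E\sum\epsilon^{3-t}(AG_k)^t.$$
By (3.4) and (3.5), $\epsilon^{3-t}(AG_k)^t\le G_k^2$. Together with (3.6), these estimates give
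$$\mathbb EF_{\rm end}\le C\epsilon^3+C\Gamma.$$

Choose $A_2$ so large that (3.7) bounds the last term by $\frac12\mathbb EF_{\rm end}$. Then $\mathbb EF_{\rm end}\le C\epsilon^3$. For large $A_3$, the main phase ends early with probability at most $1/10$. □

### 3.4 The complexity exponent

Let $N(\epsilon,p)$ be the supremum of the median of $K_\epsilon$ over all instances satisfying Assumptions 2.1–2.3, in all dimensions. Define
$$\alpha(p)=\limsup_{\epsilon\downarrow0}\frac{\log N(\epsilon,p)}{\log(1/\epsilon)}.$$

**Theorem 3.3** *For Algorithm 2.1 under Assumptions 2.1–2.3, the following hold.*

*(a) If $p\ge p_0$, then $\alpha(p)=3$.*

*(b) If $p_2<p<p_0$, then, with $c,C$ depending only on $\gamma_1,\gamma_2$,*
$$c\,\frac{p_0-p}{p-p_2}\le\alpha(p)-3\le C\,\frac{p_0-p}{p-p_2}.$$

*(c) If $0<p\le p_2$, the median of $K_\epsilon$ has no bound polynomial in $1/\epsilon$ and the dimension. If $p<p_2$, it can exceed $\exp(c\epsilon^{-1/2})$ in dimension $\mathcal O(\epsilon^{-1/2})$, for all small $\epsilon$.*

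**Proof.** For (a), let $t\downarrow0$ in Theorem 2.1 and take $t=0$ in Theorem 3.1.

For (b), the identity
$$\frac{p_t}{1-p_t}=\frac{\int_0^{\ln(1/\gamma_1)}e^{-tz}\,dz}{\int_0^{\ln\gamma_2}e^{tz}\,dz}$$
shows that $p_t$ is smooth on $[0,2]$, with strictly negative derivative. Write $p=p_\theta$. Then $\theta/(2-\theta)$ and $(p_0-p)/(p-p_2)$ are within constant factors of each other.

Letting $t\downarrow\theta$ in Theorem 2.1 gives
$$\alpha(p)\le\Big(3+\frac{15\theta}{2-\theta}\Big)\Big(1+\frac\theta\nu\Big)\le3+\frac{C\theta}{2-\theta}.$$
Theorem 3.1 gives $\alpha(p)\ge3+\min\{\theta,1\}$. If $1<t<\theta$, condition (3.3) permits $n=\lfloor z\log_2(1/\epsilon)\rfloor$ for any $0<z<(t-1)/(2-t)$ and small $\epsilon$. Theorem 3.2 then yields $\alpha(p)\ge2z$. Altogether,
$$\alpha(p)\ge\max\Big\{3+\min\{\theta,1\},\ \frac{2(\theta-1)}{2-\theta}\Big\}\ge3+\frac{\theta}{6(2-\theta)}.$$

For (c), every $t\in(1,2)$ is available in Theorem 3.2. This gives arbitrarily large exponents in logarithmic dimension. If $p<p_2$, take $t=2$ and $n=\lfloor c\epsilon^{-1/2}\rfloor$. □

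## 4 Remarks on open questions

Theorem 3.3 locates both thresholds exactly, but determines $\alpha(p)-3$ between them only up to a constant factor. Its exact value remains open. Theorem 2.1 controls a fractional moment of $K_\epsilon$, and we do not know for which $p<p_0$ the mean is also polynomially bounded.

The example of Theorem 3.2 uses the freedom in (2.1) to take steps that decrease the model much less than its minimizer would. Our upper bounds cover exact subproblem solutions, but the threshold for that narrower class of methods could lie below $p_2$. It would also be useful to determine the threshold for specific sampling procedures, such as the sparse interpolation models of [1].

## References

[1] A. S. Bandeira, K. Scheinberg, and L. N. Vicente. Computation of sparse low degree interpolating polynomials and their application to derivative-free optimization. *Math. Program.*, 134:223–257, 2012.

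[2] A. S. Bandeira, K. Scheinberg, and L. N. Vicente. Convergence of trust-region methods based on probabilistic models. *SIAM J. Optim.*, 24:1238–1264, 2014.

[3] J. Blanchet, C. Cartis, M. Menickelly, and K. Scheinberg. Convergence rate analysis of a stochastic trust-region method via supermartingales. *INFORMS J. Optim.*, 1:92–119, 2019.

[4] L. Cao, A. S. Berahas, and K. Scheinberg. First- and second-order high probability complexity bounds for trust-region methods with noisy oracles. *Math. Program.*, 207:55–106, 2024.

[5] C. Cartis, N. I. M. Gould, and Ph. L. Toint. Complexity bounds for second-order optimality in unconstrained optimization. *J. Complexity*, 28:93–108, 2012.

[6] A. R. Conn, K. Scheinberg, and L. N. Vicente. *Introduction to Derivative-Free Optimization*. SIAM, Philadelphia, 2009.

[7] S. Gratton, C. W. Royer, L. N. Vicente, and Z. Zhang. Direct search based on probabilistic descent. *SIAM J. Optim.*, 25:1515–1541, 2015.

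[8] S. Gratton, C. W. Royer, L. N. Vicente, and Z. Zhang. Complexity and global rates of trust-region methods based on probabilistic models. *IMA J. Numer. Anal.*, 38:1579–1597, 2018. Numbering follows the version of June 14, 2017.

[9] C. Huang and Z. Zhang. Non-convergence analysis of probabilistic direct search. arXiv:2606.01320, 2026.

[10] C. Jin, P. Netrapalli, and M. I. Jordan. Accelerated gradient descent escapes saddle points faster than gradient descent. In *Conference on Learning Theory*, 2018.

[11] N. Marumo and A. Takeda. Parameter-free accelerated gradient descent for nonconvex minimization. *SIAM J. Optim.*, 34, 2024.

[12] C. Villani. Hypocoercivity. *Mem. Amer. Math. Soc.*, 202(950), 2009.
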